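# Geodesic Moves Compute the Karcher Mean of Positive-Definite Matrices Faster Than Any Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive estimators on $\mathbf P_n$, the space of $n\times n$ symmetric positive-definite matrices, replace addition by moves along geodesic segments. We ask how well $k$ such moves can approximate the Karcher mean of finitely many matrices. The standard guarantee is an error of order $k^{-1/2}$. For any fixed number of matrices and any fixed positive weights, we show that a single data-independent sequence of midpoint operations has error $O(k^{-q})$ for every $q$, uniformly in $n$ over data of bounded diameter. The key result is that finite compositions of moves can match the Karcher mean to every order. The constants are not explicit.

Negative curvature alone does not allow this. On a general Hadamard manifold the rate $k^{-3}$ is attainable, and we give three points in a small perturbation of hyperbolic space for which no choice of moves does better. Moreover, a Hadamard manifold is a symmetric space exactly when some finite composition of moves matches the mean of three points up to $o(\Delta^4)$, where $\Delta$ is their diameter.

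## 1 Introduction

The average of $m$ vectors can be computed without forming their sum. One starts at the first vector and, at step $j$, moves a fraction $1/j$ of the way towards the $j$-th. After $m-1$ moves the answer is exact.

On $\mathbf P_n$ with the Fisher–Rao metric, the average of $X_1,\dots,X_m$ with positive weights $w_i$ summing to one is the Karcher mean [11],
$$M=\arg\min_{Y}\sum_{i=1}^m w_i\,d^2(Y,X_i).\tag{1}$$
A *geodesic move* takes two known points $X,Y$ and a number $t\in[0,1]$, and returns the point $X\#_tY$ a fraction $t$ of the way from $X$ to $Y$. Ho, Cheng, Salehian and Vemuri [9] proposed to avoid the optimization in (1) by using such moves alone. They proved that the resulting recursive estimator obeys a law of large numbers with root mean square error $O(k^{-1/2})$ after $k$ moves. Sturm [16] had obtained the same law in all Hadamard spaces.

For an unknown distribution, this rate reflects sampling error. For a given finite data set, such as a cluster in K-means, there is no sampling error, and the rate only measures how well moves substitute for addition. Holbrook [10] and Bačák [2] proved convergence of deterministic cyclic schemes. The general quantitative guarantees remain of order $k^{-1/2}$ [13, 5, 8]. The iterations of Ando, Li and Mathias [1] and of Bini, Meini and Poloni [4] also use only moves and converge rapidly, but their limits differ from $M$.

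Gradient methods converge linearly to $M$ [3], but they work in tangent spaces. An estimate built from moves has additional structure at every finite stage. It is monotone and jointly concave in the matrix order, it is 1-Lipschitz in the data, and it stays in their geodesic convex hull. Lawson and Lim [12] used such estimates to prove that the Karcher mean is monotone.

*The main theorem of this paper shows that geodesic moves, and even midpoints alone, compute the Karcher mean on $\mathbf P_n$ with an error that decays faster than every power of the number of moves.* The moves do not depend on $n$ or on the data. To our knowledge, no superpolynomial rate was previously known.

This also answers a question implicit in [9]: does the algebra of $\mathbf P_n$ make geodesic averaging more powerful than curvature alone would? That paper asserted that its comparison inequality for squared distances is an equality on $\mathbf P_n$. The equality would force $\mathbf P_n$ to be flat, and only the inequality is needed there. Nevertheless, the algebra does help. We prove that the best possible exponent on general Hadamard manifolds is three, and that the local obstruction disappears exactly on symmetric spaces.

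Our recursion has the form used by Lim and Pálfia for geometric power means [14]. What is new is the existence of formulas of every order to insert in it. We pass to nilpotent Lie algebras, as in Sussmann's work on local controllability [17], and study convex sets there. Lytchak and Petrunin [15] studied the convex hulls of three points in generic Riemannian manifolds. Our obstruction is analogous to the order barrier for splitting methods with positive steps [18].

Section 2 collects background, and Section 3 states the algorithm and the theorems. Section 4 treats $\mathbf P_n$, and Section 5 treats general manifolds.

## 2 Preliminaries

On $\mathbf P_n$ we have
$$d(X,Y)=\|\mathrm{Log}(X^{-1/2}YX^{-1/2})\|_F,\qquad X\#_tY=X^{1/2}(X^{-1/2}YX^{-1/2})^tX^{1/2}.$$
We write $\#$ for the midpoint $\#_{1/2}$. The congruences $X\mapsto gXg^\top$ are isometries.

A *Hadamard manifold* is a smooth, finite-dimensional, complete, simply connected Riemannian manifold of nonpositive sectional curvature. The space $\mathbf P_n$ is one. In such a manifold [7, 11], the mean is characterized by $\sum_iw_i\exp_M^{-1}X_i=0$, balls are convex, and
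$$d(X\#_tY,\,X'\#_tY')\le(1-t)\,d(X,X')+t\,d(Y,Y').\tag{2}$$
The closed convex hull of the data contains $M$ and has diameter $\Delta=\max_{i,j}d(X_i,X_j)$.

A *geodesic formula* is a finite list of moves with fixed parameters $t\in[0,1]$, each applied to inputs or to earlier results. Its value is the last result. By (2), a formula is 1-Lipschitz with respect to the largest displacement of an input.

**Moves as Lie series.** Write $X=e^{2x}$ and $Y=e^{2y}$. In these coordinates,
$$x\#_ty=L_{-x}(t\,L_xy),\qquad L_xy=\tfrac12\mathrm{Log}(e^{-x}e^{2y}e^{-x}).\tag{3}$$
By the Baker–Campbell–Hausdorff formula, this is a series of iterated brackets. Only odd lengths occur, because the expression is odd in $(x,y)$. With $J_xy=[x,[x,y]]$, the series begins
$$x\#_ty=(1-t)x+ty-\frac{t(1-t)}3\,(J_xy+J_yx)+\cdots.\tag{4}$$

**Nilpotent models.** Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be a finite-dimensional real nilpotent Lie algebra, graded modulo 2 and generated by its odd part $\mathfrak p$. Then (3), read in the simply connected group of $\mathfrak g$, defines polynomial operations on $\mathfrak p$. As for matrices,
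$$0\#_ty=ty,\qquad x\#_ty=y\#_{1-t}x,\qquad x\#(-x)=0.$$
The maps $y\mapsto-y$ and $L_x$ preserve every $\#_t$. The map $L_x$ sends $x$ to $0$ and has inverse $L_{-x}$.

Call $H\subset\mathfrak p$ *convex* if it is closed under $\#_t$ for $t\in[0,1]$. The *hull* of a set consists of the values of all formulas on its points; no closure is taken. For $t>0$, the map $y\mapsto x\#_ty$ is a diffeomorphism. Hence, for convex $H$,
$$x\in H,\quad y\in\operatorname{int}H,\quad 0<t\le1\quad\Longrightarrow\quad x\#_ty\in\operatorname{int}H.\tag{5}$$

Put $\mathfrak p^1=\mathfrak p$ and $\mathfrak p^{\ell+1}=[\mathfrak p,[\mathfrak p,\mathfrak p^\ell]]$. By the Jacobi identity, a bracket of odd length at least three in elements of $\mathfrak p$ lies in $\mathfrak p^{\ell+1}$ as soon as one of its entries lies in $\mathfrak p^\ell$.

Call $e\in\mathfrak p$ *inert* if $[\mathfrak p,[\mathfrak p,e]]=0$. The last nonzero $\mathfrak p^\ell$ consists of inert elements. For inert $e$,
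$$(x+se)\#_t(y+s'e)=x\#_ty+\big((1-t)s+ts'\big)e.\tag{6}$$
Moreover, $\mathbb Re+[\mathfrak p,e]$ is a graded ideal, and the quotient is a nilpotent model with odd part $\mathfrak p/\mathbb Re$.

## 3 Algorithm and Theorems

Fix $m$ and positive weights $w=(w_1,\dots,w_m)$.

**Theorem 1 (Formulas of Every Order).** *For every integer $p\ge1$ there are a geodesic formula $G_p$ and a constant $C_p$, depending only on $w$ and $p$, such that for all $n$ and all $X_1,\dots,X_m\in\mathbf P_n$,*
$$d\big(G_p(X_1,\dots,X_m),\,M\big)\le C_p\,\Delta^{p+1}.$$

To use this when $\Delta$ is not small, we pull the data towards the current estimate before averaging.

**Recursive Estimator of Order $p$.** Set $M_0=X_1$ and, for $j\ge0$,
$$M_{j+1}=G_p\big(M_j\#_{h_j}X_1,\ \dots,\ M_j\#_{h_j}X_m\big),\qquad h_j=\frac{p+1}{j+p+1}.\tag{7}$$
Every step uses the same number of moves.

**Theorem 2 (Main Theorem).**

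(a) *For all $n$, all data in $\mathbf P_n$ and all $j\ge1$,*
$$d(M_j,M)\le(p+1)^{p+1}C_p\,\Delta^{p+1}j^{-p}.$$

(b) *There is a single infinite list of midpoint operations, depending only on $w$, with a designated estimate $Y_k$ among its first $k$ results, such that for all $q,\Delta_0>0$,*
$$\sup_n\ \sup_{\Delta\le\Delta_0}d(Y_k,M)=O(k^{-q}).$$

For example, take three equal weights and let $S(A,B,C)=(A\#B)\#_{1/3}C$. One may use
$$G_4(A,B,C)=S\big(S(A,B,C),\,S(B,C,A),\,S(C,A,B)\big).$$
Indeed, in coordinates with $v_1+v_2+v_3=0$, the cubic term of $S$ has the form $[v,[v_1,v_2]]$ with $v$ linear in the $v_i$. Cyclic permutation fixes $[v_1,v_2]$, and the three cyclic images of $v$ sum to zero. Thus eleven moves per step already give the rate $j^{-4}$.

For lower bounds we allow much more than fixed formulas. The data points have *depth* zero. A point has depth at most $k+1$ if it lies on a geodesic segment between two points of depth at most $k$. This covers $k$ rounds of arbitrarily many moves, chosen with full knowledge of the data.

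**Theorem 3 (General Hadamard Manifolds).**

(a) *On every Hadamard manifold, recursion (7) with $p=3$ has error $O(j^{-3})$. The constant depends on the manifold and the data.*

(b) *Suppose that, on a Hadamard manifold $\mathcal M$, some geodesic formula approximates the equally weighted mean of three points with error $o(\Delta^4)$ whenever the points converge to a point of $\mathcal M$. Then $\mathcal M$ is a symmetric space. Conversely, Theorems 1 and 2 hold on every symmetric Hadamard manifold, with constants depending on the manifold.*

(c) *For every $\varepsilon>0$ there are a three-dimensional Hadamard manifold with curvature in $[-1-\varepsilon,-1+\varepsilon]$, three points in it, and $c>0$ with the following property. For every $k\ge1$, each point of depth at most $k$ is at distance at least $ck^{-3}$ from their equally weighted mean.*

## 4 Proof of the Main Theorem

We need a formula whose Lie series vanishes through degree $p$ whenever $\sum_iw_iv_i=0$. The difficulty is that moves cannot subtract an unwanted term. The following result supplies every term with both signs.

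**Theorem 4 (Ray Theorem).** *Suppose that a nilpotent model $\mathfrak g$ is generated by $v_1,\dots,v_m\in\mathfrak p$, where $\sum_iw_iv_i=0$ and all $w_i>0$. Then the hull of the rays $[0,\infty)v_i$ is all of $\mathfrak p$.*

The proof uses three lemmas. The first adapts an argument of Cheeger and Gromoll [6].

**Lemma 1.** *If $H\subset\mathfrak p$ is convex and its closure contains $0$ and a set of generators of $\mathfrak g$, then $H$ has nonempty interior.*

*Proof.* Choose a smooth submanifold $S\subset H$ of the largest possible dimension $r$, and a point $y\in S$. For $x\in H$, the initial velocity of $t\mapsto y\#_tx$ is tangent to $S$. Otherwise $(y',t)\mapsto y'\#_tx$, for $y'\in S$ near $y$ and small $t>0$, would give a submanifold of $H$ of dimension $r+1$.

It follows that $L_yH$ lies in the $r$-dimensional linear space $W=T_0(L_yS)$, and that $L_yS$ is open in $W$. Moves between points of $L_yS$ stay in $W$. Since the operations are polynomial, $W$ is closed under $\#_t$ for all real $t$. So is the closed submanifold $E=L_{-y}W$, which contains $\overline H$.

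Because $0\in E$, the submanifold $E$ is invariant under scalar multiplication, and is therefore a linear subspace. Taking bihomogeneous parts in (4) gives $J_ab\in E$ for $a,b\in E$. By polarization, $E$ contains $\sigma(a,b;c)=[a,[b,c]]+[b,[a,c]]$ for $a,b,c\in E$. It therefore contains
$$\sigma(a,b;c)-\sigma(a,c;b)=3[a,[b,c]].$$
Since $E$ contains generators, $E=\mathfrak p$. Hence $S$ is open. □

In the next two lemmas, $K\subset\mathfrak p$ is closed and convex, and $0\in\operatorname{int}K$. A *line* means a one-dimensional linear subspace. Since $tK\subset K$ for $t\in[0,1]$,
$$x_T\in K,\quad c_T\to\infty,\quad x_T/c_T\to e\quad\Longrightarrow\quad[0,\infty)e\subset K.\tag{8}$$

**Lemma 2.** *If $K$ contains the ray $[0,\infty)u$ but contains no line, then $J_u=0$ on $\mathfrak p$.*

*Proof.* Suppose not. Take the largest $\ell$ with $J_u\mathfrak p^\ell\ne0$, and $y\in\mathfrak p^\ell$ with $J_uy\ne0$. Write $D=\operatorname{ad}u$, $Y=\operatorname{ad}y$ and $y_i=D^iy$. Let $\mathfrak q$ be the span of the brackets in $u,y$ of odd length at least three. Since $\mathfrak q\subset\mathfrak p^{\ell+1}$, we have $D^2\mathfrak q=0$. In particular $y_4=0$.

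*Step 1: few brackets survive.* Put $z=[y_1,y_2]$. The relation $D^2[y_0,y_1]=0$ reads
$$DYy_2=[y_1,y_2]+[y_0,y_3]=0.\tag{9}$$
Thus $YDy_2=-z$. Applying $D$ to (9) gives $[y_1,y_3]=0$, so $Dz=0$.

For $e\in\mathfrak q$, the relations $D^2[y_0,De]=0$ and $D^2[y_1,e]=0$ read
$$[y_2,De]=0,\qquad[y_3,e]+2[y_2,De]=0.$$
Hence $[y_3,\mathfrak q]=0$, and consequently
$$DYz=[y_1,z]=-[[y_1,y_0],y_3]-[y_0,[y_1,y_3]]=0.$$

Say that a bracket has *type* $(\alpha,\beta)$ if it contains $\alpha$ copies of $u$ and $\beta$ copies of $y$. Every bracket in $\mathfrak q$ is a combination of brackets of the same type obtained from $y_2$ or $J_yu$ by repeatedly applying $D^2$, $DY$, $YD$ and $Y^2$. The operator $D^2$ acts as zero, and the others do not increase $\alpha-\beta$. So all odd brackets with $\alpha-\beta>1$ vanish. By the identities above, the only odd brackets with $\alpha-\beta=1$ that can survive are multiples of $u$, $y_2$ and $z$, of types $(1,0)$, $(2,1)$ and $(3,2)$.

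*Step 2: two formulas with opposite signs.* Define
$$P(u,y)=(2u)\#(2y),\qquad P'(u,y)=P(u,y)\#P(u,-y).$$
In the free Lie algebra, type $(3,2)$ is spanned by $[y_0,y_3]$ and $[y_1,y_2]$. Whenever (9) holds, the parts of $P$ and $P'$ of this type are therefore $cz$ and $c'z$, with universal constants $c,c'$.

We find these constants in the hyperbolic plane. There $J_{e_1}e_2=e_2$ and $J_{e_2}e_1=e_1$ for an orthonormal basis. For $u=ae_1$ and $y=\delta e_2$, relation (9) holds and $z=a^3\delta^2e_1$. In the hyperboloid model, midpoints are normalized sums. Thus $P$ and $P'$ are the normalizations of
$$(\cosh2a+\cosh2\delta,\ \sinh2a,\ \sinh2\delta),\qquad(\cosh2a+\cosh2\delta,\ \sinh2a,\ 0).$$
In normal coordinates, the coefficients of $\delta^2e_1$ in these two points are
$$\frac1{\sinh2a}-\frac{2a}{\sinh^22a}-\tanh a=-\frac23a-\frac2{45}a^3+\cdots$$
and
$$-\tanh a=-a+\frac13a^3+\cdots.$$
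Hence $c=-2/45$ and $c'=1/3$.

*Step 3: a line appears.* Return to $\mathfrak g$, and suppose that brackets of length greater than $N$ vanish. Fix $0<\eta<1/N$ and put $\delta=T^{\eta-1}$. For large $T$, the points $2Tu$ and $\pm2\delta y$ lie in $K$. A bracket of type $(\alpha,\beta)$ scales by $T^{\alpha-\beta+\eta\beta}$, which tends to zero if $\alpha<\beta$. So $K$ contains
$$P(Tu,\pm\delta y)=Tu\mp\tfrac23T^{1+\eta}y_2-\tfrac2{45}T^{1+2\eta}z+o(1),$$
$$P'(Tu,\delta y)=Tu+\tfrac13T^{1+2\eta}z+o(1).$$
By (8), $K$ contains the line $\mathbb Rz$ if $z\ne0$, and the line $\mathbb Ry_2$ if $z=0$. This is a contradiction. □

**Lemma 3.** *If $K$ contains a line, then it contains a line spanned by an inert element.*

*Proof.* Replacing $K$ by $K\cap(-K)$, we may assume that $K=-K$. Choose a line $\mathbb Re\subset K\cap\mathfrak p^\ell$ with $\ell$ as large as possible. For small $x,y$, the polynomial curve
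$$T\longmapsto\big(((4Te)\#x)\#y\big)\#(-Te)$$
lies in $K$. Its terms of bracket length one sum to $x/8+y/4$, so its nonconstant coefficients lie in $\mathfrak p^{\ell+1}$. If the curve were nonconstant, its leading coefficient would span a line in $K\cap\mathfrak p^{\ell+1}$, by (8). So it is constant.

In particular, its part that is linear in $T$ and quadratic in $(x,y)$ vanishes. By (4), this says
$$J_xe+J_ye-J_{x/4+y/2}\,e+\tfrac12\big([e,[x,y]]+[x,[e,y]]\big)=0.$$
Setting $y=0$ gives $J_xe=0$ for all $x$. Polarization gives $[x,[y,e]]=-[y,[x,e]]$, and so $[e,[x,y]]=-2[x,[y,e]]$. The displayed identity becomes $-\frac32[x,[y,e]]=0$. □

*Proof of Theorem 4.* We use induction on $\dim\mathfrak p$, the case $\mathfrak p=0$ being trivial. Let $H$ be the hull of the rays. By induction, $H$ maps onto $\mathfrak p/\mathbb Re$ for every nonzero inert $e$.

Fix a nonzero inert $e_0$. By Lemma 1 there is $x\in\operatorname{int}H$, and $H$ contains a point $-x+4se_0$ for some real $s$. By (5) and (6), their midpoint $2se_0$ is interior, and so is $se_0$. Moreover,
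$$(2se_0)\#(2Tv_i)=se_0+Tv_i\in H\qquad(T\ge0).$$
Thus $K=\overline H-se_0$ is closed and convex, has $0$ in its interior, and contains all the rays $[0,\infty)v_i$.

We claim that $K$ contains a line. If not, let $u,u'$ be directions of rays from $0$ in $K$. Lemma 2 gives $J_u=J_{u'}=0$, so all brackets of length at least three in $u,u'$ vanish. Then $(2Tu)\#(2Tu')=T(u+u')$, so the ray directions form a cone closed under addition. This cone contains $-w_iv_i=\sum_{j\ne i}w_jv_j$ for every $i$. Some $v_i$ is nonzero, and it spans a line in $K$, a contradiction.

By Lemma 3, $K$ contains an inert line $\mathbb Re$. For $x\in K$ and $s'\in\mathbb R$ we have $x\#_t(s'e/t)=(1-t)x+s'e$. Letting $t\to0$ gives $K+\mathbb Re=K$. Since $K$ maps onto $\mathfrak p/\mathbb Re$, we get $K=\mathfrak p$. So $H$ is dense.

Finally, let $x\in\mathfrak p$. The reflection $\rho(y)=L_{-x}(-L_xy)$ is a diffeomorphism, and $y\#\rho(y)=x$. The open set $\rho(\operatorname{int}H)$ meets the dense set $H$. Hence $x\in H$. □

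Theorem 4 uses whole rays from the unknown mean. We now remove this dependence.

*Proof of Theorem 1.* Let $\mathfrak g$ be the free Lie algebra on $v_1,\dots,v_m$, modulo the relation $\sum_iw_iv_i=0$ and all brackets of length greater than $p$. It is graded by length, so $v_i\mapsto sv_i$ defines an automorphism $\delta_s$ for each $s>0$. Let $H$ be the hull of $\{v_1,\dots,v_m\}$, and $H_0$ the hull of $\{0,v_1,\dots,v_m\}$. We show that $0\in H$.

The sets $\delta_sH_0$ increase with $s$, and their union is $\mathfrak p$ by Theorem 4. By Lemma 1 we can choose $x\in\operatorname{int}H_0$. For large $s$ we have $-x\in\delta_sH_0$, so $0=x\#(-x)$ is interior to $\delta_sH_0$. Hence $0\in\operatorname{int}H_0$.

In particular, for some $\epsilon\in(0,1)$ there is a formula $F$ with $F(0,v_1,\dots,v_m)=-\epsilon v_1$. The map
$$\Phi(x)=F(x,v_1,\dots,v_m)\,\#\,(x\#_\epsilon v_1)$$
preserves $H$ and fixes $0$. The weight $\theta$ of $x$ among its terms of length one satisfies $0\le\theta\le1-\epsilon/2$. The component of $\Phi(x)$ of degree $r$ equals $\theta$ times that of $x$, plus a polynomial without constant term in the components of lower degree. By induction on the degree, $\Phi^j(v_1)\to0$.

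Thus $0\in\overline H$, and the convex set $\overline H$ contains $H_0$, a neighborhood of $0$. By Lemma 1 and (5), the interior of $H$ is dense in $H$. So there is a nonempty open set $B\subset H$ so close to $0$ that $-B\subset\overline H$. Then $-B$ meets $H$, and taking a midpoint gives $0\in H$.

We have found a formula $G_p$ whose Lie series vanishes through degree $p$ whenever $\sum_iw_iv_i=0$. Given matrices, apply a congruence so that $M=I$, and write $X_i=e^{2v_i}$. Then $\sum_iw_iv_i=0$ and $\|v_i\|_F\le\Delta$.

The series of $G_p$ is a finite composition of convergent noncommutative power series. Its coefficients of degree $r$ therefore have absolute sum at most $A^r$, for some $A$ depending only on the formula. The Frobenius norm is submultiplicative, so for $A\Delta$ small enough,
$$d\big(G_p(X_1,\dots,X_m),I\big)\le2\sum_{r>p}(A\Delta)^r\le4(A\Delta)^{p+1}.$$
The threshold does not depend on $n$. Above it, the trivial bound $\Delta$ suffices after enlarging $C_p$. □

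*Proof of Theorem 2.* (a) The points $M\#_hX_i$ have Karcher mean $M$ and diameter at most $h\Delta$. Each lies within $(1-h)\,d(M_j,M)$ of $M_j\#_hX_i$, by (2). Put $e_j=d(M_j,M)$ and $B=C_p\Delta^{p+1}$. Theorem 1 and the Lipschitz property of formulas give
$$e_{j+1}\le(1-h_j)e_j+Bh_j^{p+1}.\tag{10}$$
Bernoulli's inequality gives
$$(1-h_j)(p+1)h_j^p+h_j^{p+1}=(p+1)h_j^p\Big(1-\frac p{j+p+1}\Big)\le(p+1)h_{j+1}^p.$$
Since $h_0=1$, induction yields $e_j\le(p+1)Bh_j^p$ for $j\ge1$.

(b) Choose integers $p(i)\to\infty$ so slowly that, for large $i$ and $p=p(i)$, both the number of moves in one step of (7) and the constant $(p+1)^{p+1}C_p$ are at most $2^i$. At stage $i$, run $2^i$ steps of the recursion of order $p(i)$. This takes at most $4^i$ moves and has error at most $2^i\Delta\,(\Delta/2^i)^{p(i)}$.

Round each parameter $t$ in this stage to $4^i$ binary digits. By bisection, each move now takes at most $4^i$ midpoints. By (2), the total rounding error is at most $4^i2^{-4^i}\Delta$.

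Let $Y_k$ be the output of the last stage completed within $k$ operations, or the first result if no stage is complete. Stage $i$ costs at most $16^i$ midpoints, so the index of this stage satisfies $16^i\ge c_0k$ for a constant $c_0>0$. For $\Delta\le\Delta_0$, both errors are smaller than every power of $1/k$. □

## 5 General Hadamard Manifolds

We now prove Theorem 3.

### 5.1 The Rate $k^{-3}$

Use normal coordinates at $o\in\mathcal M$. Write the Christoffel symbols as $\Gamma_x=\Gamma^1_x+\Gamma^2_x+O(|x|^3)$, with $\Gamma^i$ homogeneous of degree $i$ in $x$. Here $\Gamma^1_x(v,v)=\frac23R(x,v)v$. Integrating the geodesic equation gives, for $x,y=O(r)$ and $v=y-x$,
$$x\#_ty=x+tv+\int_0^1\min(s,t)\big(1-\max(s,t)\big)\,(\Gamma^1+\Gamma^2)_{x+sv}(v,v)\,ds+O(r^5).\tag{11}$$

The cubic term agrees with (4) when $[[a,b],c]$ is replaced by $-R(a,b)c$. The only relations among free Lie brackets of length three are antisymmetry and the Jacobi identity, and $R$ satisfies both. So the cubic term of $G_3$ vanishes on $\mathcal M$ as well. Taking $o=M$, we obtain
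$$d\big(G_3(M\#_hX_1,\dots,M\#_hX_m),M\big)\le Bh^4\qquad(0\le h\le1)$$
for some $B$. Inequality (10) holds with $p=3$, and Theorem 3(a) follows.

### 5.2 Higher Order Forces Symmetry

Let $G$ be a formula as in Theorem 3(b). Delete unused moves, moves with $t\in\{0,1\}$, and moves between two copies of one input. The formula cannot reduce to a single input, so its first move now joins two distinct inputs.

Fix unit vectors $\xi_1,\xi_2,\xi_3\in\mathbb R^2$ with sum zero, and a linear map $A:\mathbb R^2\to T_o\mathcal M$. The points $\exp_o(rA\xi_i)$ have mean $o$. Apply (11) to each move. Cubic corrections to the endpoints affect the integrals only at order five. Hence the coefficient of $r^4$ in the value of $G$ is
$$\int\Gamma^2_{Ax}(Av,Av)\,d\nu(x,v),\tag{12}$$
where $\nu$ is a finite, compactly supported, positive measure on $\mathbb R^2\times\mathbb R^2$ depending only on $G$. The first move ensures that $\int\det(x,v)^2d\nu>0$. By hypothesis, (12) vanishes for every $A$.

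The integrand is biquadratic. It vanishes when $x$ and $v$ are parallel, because radial lines are geodesics. So it equals $\det(x,v)\,\beta(x,v)$ with $\beta$ bilinear. Replace $A$ by $AO$ and average over $O\in O(2)$. Only the antisymmetric part of $\beta$ remains. If $a,b$ are the columns of $A$, the result is
$$\tfrac12\big(\Gamma^2_a(b,b)+\Gamma^2_b(a,a)\big)\int\det(x,v)^2d\nu=0.\tag{13}$$

Write $R(a,b,c,e)=\langle R(a,b)e,c\rangle$. The cubic term of the metric is the symmetric form $\tau$ determined by $\tau(x;v,v)=-\frac16(\nabla_xR)(x,v,x,v)$, and
$$\langle\Gamma^2_x(v,v),c\rangle=\partial_v\tau(x;v,c)-\tfrac12\partial_c\tau(x;v,v),$$
where the derivatives act on $x$. Differentiating $\tau(x;b,x)=0$ and using homogeneity, we find
$$\langle\Gamma^2_a(b,b),a\rangle=-\tfrac52\tau(a;b,b),\qquad\langle\Gamma^2_b(a,a),a\rangle=\tfrac12\tau(a;b,b).$$
Thus (13) gives $(\nabla_aR)(a,b,a,b)=0$ for all $a,b$.

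It is classical that this forces $\nabla R=0$. Indeed, put $Q=(\nabla_cR)(a,b,a,b)$. Polarization gives
$$(\nabla_aR)(c,b,a,b)=(\nabla_bR)(a,c,a,b)=-Q/2.$$
By the second Bianchi identity, these two terms sum to $Q$. So $Q=0$, and $\nabla_cR=0$. Since $o$ is arbitrary and $\mathcal M$ is complete and simply connected, $\mathcal M$ is symmetric.

Conversely, after rescaling its de Rham factors, a symmetric Hadamard manifold is a totally geodesic submanifold of some $\mathbf P_n$ [7]. This rescaling preserves moves and means, and it changes distances by bounded factors. Theorems 1 and 2 therefore apply, which proves Theorem 3(b).

### 5.3 The Exponent Three Is Optimal

Write hyperbolic space as $\{u^2-|x|^2-\zeta^2=1,\ u>0\}$, with $x=(s\cos\theta,s\sin\theta)$. Its metric is $g_B+s^2d\theta^2$, where $B$ is the hyperbolic half-plane $\{u^2-s^2-\zeta^2=1,\ s\ge0\}$. Let $\mathcal M$ have the metric
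$$g_B+f^2d\theta^2,\qquad f=s\big(1-\kappa\,\chi(u)\,s^2\zeta\big).$$
Here $\chi$ is smooth, compactly supported, and equal to $1$ on $[1,\cosh1]$. Since $s^2d\theta$ is a smooth form, this is a smooth, compactly supported perturbation. Fix $\kappa>0$ so small that the curvature is negative and within $\varepsilon$ of $-1$, and that $s/2\le f\le2s$.

Let $o$ be the point $u=1$. The closed unit ball about $o$ is $U=\{u\le\cosh1\}$, and it is convex. Take the three data points with $u=\cosh1$, $\zeta=0$ and $\theta\in\{0,2\pi/3,4\pi/3\}$. Their mean is $o$, and all points of finite depth lie in $U$.

Along a unit-speed geodesic segment in $U$, the quantity $\omega=f^2\theta'$ is constant, and $|\omega|\le f\le2s$. On $B$, each of the functions $\psi=u,s,\zeta$ has Hessian $\psi g_B$. The geodesic equation of a warped product therefore gives
$$\psi''-\psi=\frac{\omega^2}{f^3}\big(\langle\nabla\psi,\nabla f\rangle-\psi f\big).$$
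On $U$ we have $f=s-\kappa s^3\zeta$. For $\psi,\tilde\psi\in\{u,s,\zeta\}$, the product $\langle\nabla\psi,\nabla\tilde\psi\rangle$ equals $\psi\tilde\psi$, plus $1$ when both are $s$ or both are $\zeta$, and minus $1$ when both are $u$. Hence
$$\zeta''-\zeta=-\kappa\omega^2(s/f)^3(1+3\zeta^2)\le-\kappa\omega^2/8,\qquad u''-u=O(\omega^2),\tag{14}$$
and $s''-s=\omega^2f^{-3}(1+O(s^2))$. We also have $2s'\theta'+s\theta''=2\omega(s'f-sf')/f^3=O(|\omega|)$. Thus, for each fixed trigonometric polynomial $b(\theta)$,
$$(sb)''-sb=\frac{\omega^2}{s^3}\big(b+\partial_\theta^2b\big)+O(|\omega|).\tag{15}$$
In particular $x''-x=O(|\omega|)$. This estimate and (14) extend by continuity to geodesics meeting the axis $s=0$.

Put $\varphi(x)=s\cos3\theta$. This function is Lipschitz, and $\varphi(tx)=t\varphi(x)$ for all real $t$. With $\lambda=\tanh1$ and $0<h\le1$, define
$$\Psi=\lambda u-\varphi-Ah^{-3}\zeta.$$
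It vanishes at the three data points. We claim that, for a suitable constant $A$, along every segment in $U$,
$$\Psi\le\max\{0,\text{ endpoint values of }\Psi\}+Ch,\tag{16}$$
where $C$ does not depend on $h$ or on the segment. It suffices to find $\Psi_1=\Psi+O(h)$ with $\Psi_1''\ge\Psi_1$, since such a function has no positive interior maximum.

First suppose that $s\ge h$ on the whole segment. By (14), (15) and $|\omega|\le h+\omega^2/h$, for $A$ large enough we have $\Psi''-\Psi\ge-C_1h$. Take $\Psi_1=\Psi-C_1h$.

Otherwise $s<h$ at some time $t_0$, so $|\omega|\le2h$. The segment has length at most two, and $x''-x=O(h)$. Therefore
$$x(t)=x'(t_0)\sinh(t-t_0)+O(h).$$
So $\varphi$ is within $O(h)$ of $\tilde\varphi(t)=\varphi(x'(t_0))\sinh(t-t_0)$, which satisfies $\tilde\varphi''=\tilde\varphi$. Take $\Psi_1=\lambda u-\tilde\varphi-Ah^{-3}\zeta$ and use (14). This proves (16).

By induction, every point of depth at most $k$ satisfies $\Psi\le Ckh$. We may assume $C\ge1$, and we choose $h=\lambda/(2Ck)$. Since $u\ge1$, such a point satisfies
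$$\varphi+Ah^{-3}\zeta\ge\lambda/2.$$
Both $\varphi$ and $\zeta$ are Lipschitz on $U$ and vanish at $o$. The point is therefore at distance at least a constant times $h^3$ from $o$. This proves Theorem 3(c). □

## 6 Conclusions

For a fixed number of positive-definite matrices, geodesic moves match the Karcher mean to every order, and a universal list of midpoints converges to it faster than any power. Among Hadamard manifolds, the existence of formulas of every order characterizes the symmetric spaces. Over the whole class, the optimal rate for fixed data is $k^{-3}$.

The proof of Theorem 1 gives no useful bound on the size of $G_p$ in terms of $p$ and $m$, and we claim no practical advantage over gradient methods. It remains open whether midpoints alone can converge at a rate $\exp(-k^c)$ for some $c>0$.
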